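# How Many Steps Does LARS Take in Adaptive Elastic Net GMM? A Lower Bound, and a Matching Upper Bound for Hold-Out Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the number of steps that the LARS algorithm takes to compute the adaptive elastic net GMM estimator of Caner, Han and Lee (2015). Let $n$ be the sample size and $d$ the number of parameters, with $\log n\ll d\le n^\alpha$ for some $\alpha<1$. Let $\kappa>1$ be a fixed bound on the condition number of the penalized Hessian. We show that the worst-case number of steps is $d(n/d)^{a(\kappa)+o(1)}$, where

$$a(\kappa)=\frac{\pi}{2\pi+4\arctan(\kappa^{-1/2})}.$$

The lower bound holds in Gaussian instrumental variable models, with full-sample or hold-out weights. The upper bound assumes a bounded signal, well-conditioned instruments, a Gaussian component in the error, and weights computed without a vanishing fraction of the responses. It counts steps down to a tuning parameter that is a fixed negative power of $n$. The exponent lies strictly between $1/3$ and $1/2$, so a ridge penalty of the same order as the Hessian cannot make the worst case linear in $d$. Both bounds come from a sharp inequality for soft thresholding in a fractional Sobolev norm.

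*Keywords and phrases:* Adaptive elastic net, GMM, many invalid moments, LARS, solution path, smoothed complexity.

*JEL No.* C13, C26, C63

## 1 Introduction

When a model has many regressors and many doubtful instruments, a search over all subsets is not feasible. Caner, Han and Lee (2015; CHL hereafter) replace the search by a convex problem. They attach a parameter to each doubtful moment condition and add the adaptive elastic net penalty of Zou and Zhang (2009) to the GMM criterion. They solve this problem with the Least Angle Regression (LARS) algorithm of Efron, Hastie, Johnstone and Tibshirani (2004). They regard its speed as an important advantage over sequential testing, but they do not bound its running time.

Each LARS step adds or removes one parameter, and experience suggests that the number of steps is proportional to the number of parameters $d$. Mairal and Yu (2012) show that a lasso path can have $(3^d+1)/2$ pieces, but their example is badly conditioned and requires very fine precision. Four features of the CHL setting might be expected to exclude long paths: the eigenvalues are bounded, there is a ridge penalty, the weights are adaptive, and the data contain sampling noise.

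This paper determines how much these features guarantee. Suppose that $\log n\ll d\le n^\alpha$ with $\alpha<1$, and that the penalized Hessian has condition number at most a fixed $\kappa>1$. Define

$$a(\kappa)=\frac{\pi}{2\pi+4\arctan(\kappa^{-1/2})}. \tag{1}$$

For every $a<a(\kappa)$, we construct Gaussian instrumental variable models in which LARS takes at least $d(n/d)^a$ steps with probability approaching one. Along the path, the same instruments are repeatedly declared valid and then invalid. Some of these models satisfy all the assumptions under which CHL state their oracle property.

Conversely, for every $a>a(\kappa)$, LARS takes $o_p(d(n/d)^a)$ steps on a range that includes every diverging tuning parameter. This upper bound requires a bounded signal, well-conditioned instruments and a Gaussian component in the error. It also requires that the weights be computed without $n/\log n$ of the responses. The lower bound holds with or without this hold-out, so the two bounds meet.

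The exponent comes from the smoothness of the path. The optimality conditions form a fixed point equation made of a linear contraction and a thresholding map. We show that thresholding multiplies the Sobolev seminorm of order $1+\omega$ by at most $\tan(\pi/4+\pi\omega/2)$, and that this constant is sharp. When the contraction offsets this factor, the path is smooth uniformly in the dimension. When it does not, an oscillation can reproduce itself at ever finer scales.

The closest studies use the smoothed analysis of Spielman and Teng (2004). Li and Singer (2018) perturb the lasso design by noise of size $\sigma$ and bound the path length by $O(n^{1.1}(d/\delta\sigma)^6)$ with probability $1-\delta$. Sharma (2026, Theorem 5.9) bounds its expectation by $O(nd^{5/2}\sigma^{-2}\log(nd/\sigma))$. Their perturbation model differs from ours and needs no bound on the condition number. We are not aware of an earlier result that gives the exact worst-case exponent under noise.

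On the analytic side, Bourdaud and Meyer (1991) and Oswald (1992) show that $z\mapsto|z|$ is bounded on Sobolev spaces of order below $3/2$. Musina and Nazarov (2017) show that it increases the seminorm for orders above one. We have not found the best constant in that literature. The same arctangent appears in the Hölder exponent of Piccinini and Spagnolo (1972) for planar elliptic equations. Other borrowed ideas are credited where they are used.

Section 2 describes the estimator and its path. Section 3 gives the assumptions, the two bounds and an example. Section 4 discusses the ridge parameter and the total cost, and Section 5 concludes. The Appendix contains all proofs.

## 2 Adaptive Elastic Net GMM

### 2.1 The setup

We observe i.i.d. data satisfying

$$Y_i=X_i'\beta_0+u_i,\qquad E[Z_iu_i]=F\tau_0,\qquad F=\begin{bmatrix}0_{q-s,s}\\ I_s\end{bmatrix},$$

where $X_i\in\mathbb R^p$ and $Z_i\in\mathbb R^q$. A nonzero element of $\tau_0$ marks an invalid moment condition. Let $\theta_0=(\beta_0',\tau_0')'$, $d=p+s\le q$, $Y_z=Z'Y$ and $X_{zF}=[Z'X,nF]$. Up to a positive scale factor, the CHL estimator minimizes

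$$(Y_z-X_{zF}\theta)'\hat W(Y_z-X_{zF}\theta)+\lambda_1^*\sum_{j=1}^d\hat\pi_j|\theta_j|+\lambda_2\|\theta\|^2. \tag{2}$$

The *full-sample weights* are obtained in three stages.

1. Take a preliminary estimate $\check\theta=(\check\beta',\check\tau')'$. Unless stated otherwise, it is the unpenalized GMM estimate with identity weight.
2. Set $\hat e_i=Z_i(Y_i-X_i'\check\beta)-F\check\tau$ and $\hat W=(n^{-1}\sum_i\hat e_i\hat e_i')^{-1}$.
3. Let $\tilde\theta$ minimize (2) with unit weights and with some $\lambda_1=O(n^{3/2})$ in place of $\lambda_1^*$. Set $\hat\pi_j=|\tilde\theta_j|^{-\gamma}$.

Here $\gamma\ge0$ is fixed, and $\gamma=0$ means unit weights. An infinite weight fixes its coordinate at zero. The *hold-out weights* are computed in the same way after removing a fixed set $\mathcal I$ of $n_0=\lceil n/\log n\rceil$ observations. The penalties keep the same ratios to the squared sample size.

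Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\iota$ is a vector of ones, and a dot denotes a derivative. The constant $C$ does not depend on $n$ or $d$ and may change between lines. We write w.p.a.1 for "with probability approaching one."

### 2.2 The solution path

For a positive definite matrix $G$ and weights $w\in(0,\infty]^d$, let

$$\theta(\lambda;c)=\arg\min_\theta\Big\{\tfrac12\theta'G\theta-c'\theta+\lambda\sum_jw_j|\theta_j|\Big\}. \tag{3}$$

Problem (2) has this form with $w=\hat\pi$, $\lambda=\lambda_1^*/(2n^2)$, and

$$\hat G=n^{-2}(X_{zF}'\hat WX_{zF}+\lambda_2I_d),\qquad \hat c=n^{-2}X_{zF}'\hat WY_z.$$

Write $r=c-G\theta$ for the residual. The solution is characterized by $|r_j|\le\lambda w_j$ for all $j$, with $r_j=\lambda w_j\operatorname{sgn}\theta_j$ whenever $\theta_j\ne0$. Equivalently,

$$\theta_j=S(\theta_j+r_j;\lambda w_j),\qquad S(z;w)=\operatorname{sgn}(z)(|z|-w)^+. \tag{4}$$

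Strong convexity gives

$$\|\theta(\lambda;c)-\theta(\lambda;\bar c)\|\le\|c-\bar c\|/\mathrm{Eigmin}(G). \tag{5}$$

The path is continuous and piecewise linear in $\lambda$, with finitely many pieces. LARS, in its lasso form, follows it downward from the zero solution. We count one *step* for each entry or exit of a coordinate. Thus the number of steps in a set $\Lambda$ is

$$N(\Lambda)=\sum_{\lambda\in\Lambda}\sum_{j=1}^d|\operatorname{sgn}\theta_j(\lambda+)-\operatorname{sgn}\theta_j(\lambda-)|,$$

where the signs are those immediately above and below $\lambda$. For problem (2), put $N_n=N([n^{-2-\gamma},\infty))$. This range includes every $\lambda_1^*\ge2$.

## 3 Statistical Theory

### 3.1 Assumptions

Fix $0<b<B$, $\ell\ge0$ and $\alpha<1$, and let

$$\kappa=\frac{B+\ell}{b+\ell}.$$

**Assumption 1.** *(i) $d\to\infty$ and $q\le n^\alpha$. The parameter $\lambda_2$ is nonrandom, with $\lambda_2/n^2=\ell+O(n^{-1/2})$. (ii) W.p.a.1, the eigenvalues of $n^{-2}X_{zF}'\hat WX_{zF}$ lie in $[b,B]$. (iii) W.p.a.1, the eigenvalues of $\hat W$ lie in $[1/C,C]$, $\|Y_z/n\|\le C$, and $\min_j\hat\pi_j\ge1/C$.*

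Part (ii) is inequality (8) of CHL. The bound on $Y_z/n$ says that the total signal is bounded. The next condition is used only for the upper bound.

**Assumption 2.** *(i) For $i\in\mathcal I$, $u_i=u_i^\circ+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. centered normal with variance in $[1/C,C]$. They are independent of the $\sigma$-field $\mathcal F$ generated by $X$, $Z$, $(u_i^\circ)_{i\in\mathcal I}$ and $(u_i)_{i\notin\mathcal I}$. (ii) $\hat W$ and $\hat\pi$ are $\mathcal F$-measurable. (iii) W.p.a.1, the eigenvalues of $n_0^{-1}\sum_{i\in\mathcal I}Z_iZ_i'$ lie in $[1/C,C]$.*

The regressors, the instruments and $u_i^\circ$ need not be Gaussian. Part (ii) allows any rule for the weights that does not use the responses in $\mathcal I$.

### 3.2 The number of steps

We begin with the inequality that determines the exponent. For $0<\omega<1/2$, define

$$\|h\|_\omega^2=\frac1{2\pi}\int|\xi|^{2\omega}|\hat h(\xi)|^2d\xi,\qquad [z]_\omega=\|\dot z\|_\omega,\qquad K_\omega=\tan\Big(\frac\pi4+\frac{\pi\omega}2\Big),$$

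where $\hat h(\xi)=\int h(x)e^{-ix\xi}dx$. For vector functions, the squared norms are summed over coordinates.

**Lemma 1.** *(i) Let $\psi:\mathbb R\to\mathbb R$ be continuous, with slope $-1$ on an interval, possibly unbounded, and slope $1$ elsewhere. Let $z:\mathbb R\to\mathbb R$ be continuous and piecewise linear with finitely many pieces, and let $\dot z$ have bounded support. Then $[\psi(z)]_\omega\le K_\omega[z]_\omega$.*

*(ii) For every $K<K_\omega$, there is a function $\varphi$ such that $\varphi,|\varphi|\in C_c^\infty(\mathbb R)$ and $[\,|\varphi|\,]_\omega>K[\varphi]_\omega$.*

Part (i) covers both $|z|$ and $2S(z;w)-z$. To relate it to (1), put

$$\rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\omega_\kappa=\frac2\pi\arctan(\kappa^{-1/2}).$$

The addition formula for the tangent gives

$$\rho_\kappa K_{\omega_\kappa}=1,\qquad a(\kappa)=\frac1{2(1+\omega_\kappa)}. \tag{6}$$

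The first consequence is a finite-sample bound for a fixed Hessian and fixed weights.

**Lemma 2.** *In (3), let $G$ and $w$ be nonrandom, and let $G$ have condition number at most $\kappa$. Let $c$ be Gaussian with $\mathrm{Eigmin}(\operatorname{Var}c)\ge\sigma^2$. For every $a>a(\kappa)$ and $\lambda_0>0$,*

$$E\,N([\lambda_0,2\lambda_0])\le Cd\Big(\frac{E\|c\|^2}{d\sigma^2}\Big)^a,$$

*where $C$ depends only on $\kappa$ and $a$.*

Applying this lemma conditionally on $\mathcal F$ gives the upper bound.

**Theorem 1.** *Under Assumptions 1 and 2, $N_n=o_p(d(n/d)^a)$ for every $a>a(\kappa)$.*

Our main result shows that this exponent cannot be lowered.

**Theorem 2.** *Fix $b,B,\ell,\alpha,\gamma$ as above and let $a<a(\kappa)$. There is a constant $c_0>0$ with the following property. For any sequences $q=d$ and $\lambda_2$ satisfying Assumption 1-(i), there are jointly Gaussian models with $p=1$ such that, with either the full-sample or the hold-out weights, Assumption 1 holds and*

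$$N_n\ge\min\{d(n/d)^a,\ e^{c_0d}\}\quad\text{w.p.a.1.}$$

*These steps occur in an interval $[\lambda_0,2\lambda_0]$ with $\lambda_0\asymp d^{-(1+\gamma)/2}$. With the hold-out weights, Assumption 2 also holds.*

If $d/\log n\to\infty$, the minimum is eventually its first term. Hence $a(\kappa)$ is the exact worst-case exponent under Assumptions 1 and 2. If $d=o(\log n)$, the number of steps is exponential in $d$, however close the fixed $\kappa$ is to one.

The proof uses the data only through rates of convergence. It therefore also shows that the exponent in Lemma 2 is sharp for the ordinary lasso with a fixed design.

### 3.3 An example: A design that meets the oracle conditions

Long paths occur under the conditions that CHL use for selection consistency and efficiency. Their simulations take $\gamma=2$ and tuning parameters of order $n$, and we use the same choices.

**Corollary 1.** *Let $d=\lfloor n^\nu/2\rfloor$ with $0<\nu<1/3$, and let $\gamma=2$ and $\lambda_1=\lambda_2=n$. Fix $a<a(B/b)$. The models of Theorem 2, with full-sample weights and $\lambda_1^*=n$, satisfy Assumptions 1–3 of CHL. W.p.a.1, LARS takes at least $d(n/d)^a$ steps before it reaches $\lambda_1^*=n$. This remains true if $\check\theta$ is the adaptive elastic net estimate with identity weight, as CHL propose.*

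In these models, a fixed fraction of the doubtful instruments is valid. Every nonzero parameter has order $d^{-1/2}$, far above the sampling error.

## 4 Computation

### 4.1 The ridge parameter

The ridge penalty enters the exponent only through $\kappa=(B+\ell)/(b+\ell)$. Some values are as follows.

| $\kappa$ | $\downarrow1$ | $3$ | $10$ | $100$ | $\uparrow\infty$ |
|---|---|---|---|---|---|
| $a(\kappa)$ | $1/3$ | $3/8$ | $0.418$ | $0.470$ | $1/2$ |

CHL require $\lambda_2^2\|\theta_0\|^2/n^3\to0$. If $\|\theta_0\|$ is bounded away from zero, this forces $\ell=0$, so their ridge penalty leaves the exponent unchanged. A penalty with $\ell>0$ lowers the exponent, but no fixed $\ell$ brings it down to $1/3$. In contrast, a Hessian exactly proportional to the identity gives at most $d$ steps.

### 4.2 The total cost

Once $\hat G$ is formed, each step costs $O(d^2)$ arithmetic operations by a Cholesky update. Since $a(\kappa)<1/2$, Theorem 1 bounds the cost of the $N_n$ steps by $o_p(n^{1/2}d^{5/2})$ for each value of $\lambda_2$. Forming $\hat W$ in the usual way already takes order $nq^2$ operations. Under Assumptions 1 and 2, following the path is therefore cheaper than forming the weight matrix, even in the worst case.

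## 5 Conclusion

This paper finds the worst-case exponent for the number of LARS steps in adaptive elastic net GMM. With a bounded signal, bounded eigenvalues, a Gaussian error component and hold-out weights, the exponent is $a(\kappa)$ whenever $\log n\ll d\le n^\alpha$. For full-sample weights we prove the lower bound only, and their worst case could be larger. The constructions are asymptotic and adversarial, and they do not describe the path length for a typical design.

## Appendix

**Proof of Lemma 1** Let $k(x)=|x|^{-1-2\omega}$. We use the standard identity

$$\|h\|_\omega^2=\frac{C_\omega}2\iint(h(x_1)-h(x_2))^2k(x_1-x_2)\,dx_1dx_2,\qquad C_\omega>0. \tag{A.1}$$

Write $J=\dot\psi$ and $Q(z)=K_\omega^2\|\dot z\|_\omega^2-\|J(z)\dot z\|_\omega^2$. Part (i) says that $Q(z)\ge0$.

*Step 1: monotone functions.* Let $f,g\in C_c^\infty$, with the support of $f$ to the left of that of $g$. We use the analytic multiplier argument of Helson and Szegő (1960). The product $\hat g\overline{\hat f}$ is the transform of a function in $C_c^\infty(0,\infty)$. Closing the contour in the lower half-plane gives $\int(i\xi)^{2\omega}\hat g\overline{\hat f}\,d\xi=0$. On the real line,

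$$\big||\xi|^{2\omega}-\cos(\pi\omega)(i\xi)^{2\omega}\big|=\sin(\pi\omega)|\xi|^{2\omega}.$$

The Cauchy–Schwarz inequality then gives

$$|\langle f,g\rangle_\omega|\le\sin(\pi\omega)\|f\|_\omega\|g\|_\omega. \tag{A.2}$$

The Kelvin transform $f(x)\mapsto|x|^{2\omega-1}f(1/x)$ preserves $\|\cdot\|_\omega$ on $C_c^\infty(\mathbb R\setminus\{0\})$; see Fall and Weth (2012). Inversion maps $(0,L)$ to a half-line. So (A.2) also holds when $g$ is supported inside a bounded interval and $f$ outside it. It extends to compactly supported step functions by shrinking their steps and smoothing, because $\|1_{[0,\epsilon]}\|_\omega^2=C\epsilon^{1-2\omega}\to0$.

If $z$ is monotone, the set where $J(z)=-1$ is an interval. Thus $\dot z=f+g$ and $J(z)\dot z=f-g$ for such a pair. Since $K_\omega^2=(1+\sin\pi\omega)/(1-\sin\pi\omega)$, (A.2) gives $Q(z)\ge0$.

*Step 2: rearrangement.* Now let $z$ be general. Divide its range into *bands* by cutting at its values at breakpoints and at the kinks of $\psi$. Apart from finitely many points, $\{\dot z\ne0\}$ is a finite union of disjoint intervals, on each of which $z$ crosses one band linearly. We call these intervals *passages*. Let $\delta_{j,1}\le\delta_{j,2}\le\cdots$ be the lengths of the passages through band $j$.

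Take a rank $i$ and a maximal run of consecutive bands that each have at least $i$ passages. Form a nondecreasing function that crosses these bands linearly in times $\delta_{j,i}$ and is constant before and after. Denote the resulting functions by $z_T$. Together they use each passage exactly once. By Step 1, it suffices to show that $Q(z)\ge\sum_TQ(z_T)$.

For levels $y_1<y_2$ that are not endpoints of bands, define

$$\Psi_z(y_1,y_2)=\sum_{z(x_1)=y_1}\ \sum_{z(x_2)=y_2}\operatorname{sgn}\dot z(x_1)\operatorname{sgn}\dot z(x_2)\,k(x_1-x_2).$$

Expand $Q$ over pairs of passages. The diagonal terms of $Q(z)$ and $\sum_TQ(z_T)$ agree. By (A.1), the inner product of the restrictions of $\dot z$ to distinct passages $U_1,U_2$ is

$$-C_\omega\int_{U_1}\int_{U_2}\dot z(x_1)\dot z(x_2)k(x_1-x_2)\,dx_2dx_1.$$

This integral converges absolutely because $2\omega<1$. Changing variables from times to levels gives

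$$Q(z)-\sum_TQ(z_T)=2C_\omega\iint_{y_1<y_2}\{K_\omega^2-J(y_1)J(y_2)\}\Big\{\sum_T\Psi_{z_T}-\Psi_z\Big\}dy_1dy_2. \tag{A.3}$$

Here the terms with $x_1,x_2$ in the same passage cancel within the second factor. The first factor is positive, so it remains to show that the second is nonnegative.

*Step 3: crossings.* Fix $y_1<y_2$. A *crossing* is a component of $\{y_1<z<y_2\}$ with one endpoint at each level. Let the crossings have lengths $l_1\le\cdots\le l_m$. Integrating over each pair of component intervals gives

$$\Psi_z(y_1,y_2)=\int_{\{z<y_1\}}\int_{\{z>y_2\}}\ddot k(x_1-x_2)\,dx_2dx_1.$$

The integrand is positive, and each pair in the domain is separated by a crossing. The integral of $\ddot k$ over all unordered pairs separated by a given interval of length $l$ is $k(l)$. Hence $\Psi_z\le\sum_{i\le m}k(l_i)$.

Let $\phi_j$ be the fraction of band $j$ that lies in $(y_1,y_2)$. If $\phi_j>0$, each crossing contains this fraction of some passage through band $j$, and different crossings use different passages. So the band has at least $m$ passages. With $l_i^*=\sum_j\phi_j\delta_{j,i}$, it follows that

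$$l_1+\cdots+l_i\ge l_1^*+\cdots+l_i^*\qquad(i\le m).$$

The numbers $\dot k(l_i)$ are negative and nondecreasing. Convexity and summation by parts therefore give

$$\sum_{i\le m}\{k(l_i)-k(l_i^*)\}\le\sum_{i\le m}\dot k(l_i)(l_i-l_i^*)\le0.$$

A function $z_T$ of rank $i$ goes from $y_1$ to $y_2$ in time $l_i^*$. Thus $\sum_{i\le m}k(l_i^*)\le\sum_T\Psi_{z_T}$, which proves (i).

*Step 4: sharpness.* Take a nonzero $\chi\ge0$ in $C_c^\infty(\mathbb R)$ and set

$$\varphi(x)=\operatorname{sgn}(x)|x|^{\omega+1/2}\chi(L^{-1}\log|x|).$$

The derivatives of $\varphi$ and $|\varphi|$ are the even and odd extensions of one function $h\in C_c^\infty(0,\infty)$. For $\zeta=\omega+\frac12+iy$, integration by parts gives $\int_0^\infty h(x)x^{-\zeta}dx=\zeta L\hat\chi(Ly)$.

The Mellin transforms of the cosine and sine transforms of $h$ equal this integral multiplied by $\Gamma(\zeta)\cos(\pi\zeta/2)$ and $\Gamma(\zeta)\sin(\pi\zeta/2)$, respectively (Titchmarsh, 1948). The Mellin–Plancherel formula gives

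$$\frac{[\,|\varphi|\,]_\omega^2}{[\varphi]_\omega^2}=\frac{\int|\zeta\Gamma(\zeta)\sin(\pi\zeta/2)|^2|\hat\chi(Ly)|^2dy}{\int|\zeta\Gamma(\zeta)\cos(\pi\zeta/2)|^2|\hat\chi(Ly)|^2dy}.$$

The multipliers are continuous and of polynomial growth, while $\hat\chi$ decays rapidly. After rescaling $y$, dominated convergence shows that the ratio tends to $K_\omega^2$ as $L\to\infty$. **Q.E.D.**

**Proof of Lemma 2** Since $E\|c\|^2\ge d\sigma^2$, we may assume $a<1/2$. We may delete coordinates with infinite weights. Rescaling $G$ does not change any sign, so we take its eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$. Put $\omega=1/(2a)-1$. By (6), $0<\omega<\omega_\kappa$ and $\rho_\kappa K_\omega<1$.

*Step 1: smoothness.* For $t\in[1,2]$, let

$$\vartheta(t)=\theta(2\lambda_0/t;c),\qquad\phi(t)=t\vartheta(t)=\theta(2\lambda_0;tc).$$

The function $\phi$ is piecewise linear, and $\|\phi\|+\|\dot\phi\|\le C\|c\|$ by (5). Put $z=\phi+tc-G\phi$ and $\psi_j(y)=2S(y;2\lambda_0w_j)-y$. By (4), $\psi(z)=2\phi-z=(I+G)\phi-tc$. Therefore

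$$z=M\psi(z)+t(I+M)c,\qquad M=(I-G)(I+G)^{-1},\qquad\|M\|\le\rho_\kappa.$$

This is the reflection form used in operator splitting (Lions and Mercier, 1979).

Extend $z$ and $\phi$ continuously by constants outside $[1,2]$. Applying Lemma 1-(i) to each coordinate gives

$$[z]_\omega\le\rho_\kappa K_\omega[z]_\omega+2\|c\|\,\|1_{[1,2]}\|_\omega.$$

The left side is finite because $\dot z$ is a step function. Hence $[z]_\omega\le C\|c\|$, and $[\phi]_\omega\le C\|c\|$ since $2\phi=z+\psi(z)$.

From $\dot\vartheta=\dot\phi/t-\phi/t^2$, we have

$$\|\dot\vartheta(t_1)-\dot\vartheta(t_2)\|\le\|\dot\phi(t_1)-\dot\phi(t_2)\|+C\|c\||t_1-t_2|.$$

Divide $[1,2]$ into $m$ equal intervals $U$, and let $g$ equal the average of $\dot\vartheta$ on each. By (A.1),

$$\int_1^2\|\dot\vartheta-g\|^2dt=\frac m2\sum_U\iint_{U\times U}\|\dot\vartheta(t_1)-\dot\vartheta(t_2)\|^2dt_1dt_2\le Cm^{-2\omega}\|c\|^2. \tag{A.4}$$

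*Step 2: counting.* Let $G_j$ be the $j$th column of $G$. Adding $y$ to $\theta_j$ and $yG_j$ to $c$ leaves the residual unchanged. For $y>0$, the optimality conditions thus give

$$\{\lambda:\theta_j(\lambda;c)>0\}=\{\lambda:\theta_j(\lambda;c+yG_j)>y\}.$$

The same holds for $y<0$ with both inequalities reversed. Every step occurs at a boundary point of one of these sets. Let $n_j(y;c)$ be the number of $t\in[1,2]$ with $\vartheta_j(t)=y$, and put $\delta=\sigma/\sqrt\kappa$. Then

$$N([\lambda_0,2\lambda_0])\le\frac1\delta\sum_j\int_{-\delta}^\delta n_j(y;c+yG_j)\,dy.$$

The variable $\xi_j=\delta G_j'(\operatorname{Var}c)^{-1}(c-Ec)$ is centered normal with variance at most one. For $|y|\le\delta$, the density of the law of $c+yG_j$ relative to that of $c$ is at most $e^{|\xi_j|}$. Changing measure, and then changing variables on the monotone pieces of $\vartheta_j$, gives

$$EN([\lambda_0,2\lambda_0])\le\frac1\delta\sum_jE\Big[e^{|\xi_j|}\int_1^2|\dot\vartheta_j|1_{\{|\vartheta_j|<\delta\}}dt\Big].$$

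On an interval $U$ with $g_j\ge0$, we have $|\dot\vartheta_j|\le\dot\vartheta_j+2|\dot\vartheta_j-g_j|$ and $|\int_U\dot\vartheta_j1_{\{|\vartheta_j|<\delta\}}dt|\le2\delta$. The case $g_j<0$ is symmetric. So the inner integral is at most $2\delta m+2\int_1^2|\dot\vartheta_j-g_j|dt$. By the Cauchy–Schwarz inequality and (A.4),

$$EN([\lambda_0,2\lambda_0])\le Cd\,(m+m^{-\omega}\mathcal R^{1/2}),\qquad\mathcal R=\frac{E\|c\|^2}{d\sigma^2}.$$

Take $m=\lceil\mathcal R^a\rceil$ and use $1/2-a\omega=a$. **Q.E.D.**

**Proof of Theorem 1** Given $\mathcal F$, the matrix $\hat G$ and the weights are fixed, and $\hat c$ is Gaussian with variance

$$\operatorname{Var}(\varepsilon_i)\,n^{-4}X_{zF}'\hat W\Big(\sum_{i\in\mathcal I}Z_iZ_i'\Big)\hat WX_{zF}.$$

W.p.a.1, its eigenvalues lie between two positive constant multiples of $1/(n\log n)$. Hence $\|\hat c-E[\hat c\mid\mathcal F]\|=o_p(1)$. Assumption 1 gives $\|\hat c\|\le C$ w.p.a.1, so $E[\|\hat c\|^2\mid\mathcal F]\le C$ w.p.a.1 as well.

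The solution is zero for $\lambda\ge\|\hat c\|/\min_j\hat\pi_j$. Thus, w.p.a.1, all the steps in $N_n$ lie in $O(\log n)$ nonrandom intervals of the form $[\lambda_0,2\lambda_0]$. Choose $\kappa_1>\kappa$ and $a_1$ with $a(\kappa_1)<a_1<a$. The condition number of $\hat G$ is at most $\kappa_1$ w.p.a.1. Lemma 2 and the conditional Markov inequality give

$$N_n=O_p\big(d\log n\,(n\log n/d)^{a_1}\big).$$

Since $n/d\ge n^{1-\alpha}$, this is $o_p(d(n/d)^a)$. **Q.E.D.**

Two lemmas prepare the proof of Theorem 2. Both concern the equation

$$v(t)=M|v(t)|+f_0+tf_1, \tag{A.5}$$

where the absolute value is taken coordinatewise and $M$ need not be symmetric. If $\|M\|<1$, the contraction principle gives a unique solution, which is continuous in $t\in\mathbb R$.

**Lemma A.1.** *Let $0<\rho<1$ and $0<\omega<1/2$ satisfy $\rho K_\omega>1$. There is a constant $C$ such that, for every integer $L\ge2$, some system (A.5) has dimension $D\le C\log L$ and the following properties. First, $\|M\|\le\rho$ and $\|f_0\|+\|f_1\|\le1-\rho$. Second, there are points $0\le t_0<\cdots<t_L\le1$ at which the last coordinate $v_D$ alternates in sign and has absolute value at least $L^{-1-\omega}/C$.*

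**Proof of Lemma A.1** Choose $\rho_1<\rho$ and $0<\omega_1<\omega$ with $\rho_1K_{\omega_1}>1$. By Lemma 1-(ii), fix $\varphi$ with $[\varphi]_{\omega_1}<\rho_1[\,|\varphi|\,]_{\omega_1}$. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1=\chi(1/2)$. Let $m$ be a power of two, and let $O_m$ be an orthogonal matrix with entries $\pm m^{-1/2}$, that is, a normalized Hadamard matrix.

*Step 1: an infinite system.* Consider the space

$$\mathcal H=L^2\big(\mathbb R\times(0,1],\,h^{-2}dx\,dh\big)\oplus L^2(0,1)\oplus\mathbb R^m.$$

For $t\in[0,1]$, define $v(t)=(v^1,v^2,v^3)\in\mathcal H$ by

$$v^1(x,h)=h^{1+\omega_1}\varphi\Big(\frac{t-x}h\Big),\qquad v^2(x)=A_0(t-x),\qquad v^3=A\,O_m\big(\chi(mt-i)\big)_{i=0}^{m-1}.$$

Here $A=\epsilon m^{-1-\omega_1}$, and the constants $A_0$ and $\epsilon\le1$ will not depend on $m$. The curve is continuous, and it is bounded uniformly in $m$.

Let $\mu$ be a finitely supported signed measure on $[0,1]$ with $\int d\mu=\int t\,d\mu=0$. We claim that $A_0$ and $\epsilon$ can be chosen so that, for every such $\mu$,

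$$\Big\|\int v\,d\mu\Big\|\le\rho_1\Big\|\int|v|\,d\mu\Big\|. \tag{A.6}$$

For the first component, Plancherel's theorem in $x$ gives

$$\Big\|\int v^1d\mu\Big\|^2=\frac1{2\pi}\int|\hat\mu|^2D_\varphi\,d\xi,\qquad D_\varphi(\xi)=\int_0^1h^{2+2\omega_1}|\hat\varphi(h\xi)|^2dh.$$

The function $D_\varphi$ is bounded, and $|\xi|^{3+2\omega_1}D_\varphi(\xi)\to\pi[\varphi]_{\omega_1}^2$ as $|\xi|\to\infty$. The same statements hold for $|v^1|$, with $|\varphi|$ in place of $\varphi$.

For the second component, $\int v^2d\mu=0$. The function $x\mapsto\int|t-x|\,d\mu(t)$ vanishes outside $[0,1]$ and has second derivative $2\mu$. Hence

$$\Big\|\int|v^2|\,d\mu\Big\|^2=\frac1{2\pi}\int|\hat\mu|^2\,4A_0^2\xi^{-4}d\xi.$$

If $A_0$ is large enough, then for all $\xi\ne0$,

$$\rho_1^2\{D_{|\varphi|}(\xi)+4A_0^2\xi^{-4}\}-D_\varphi(\xi)\ge C^{-1}(1+|\xi|)^{-3-2\omega_1}. \tag{A.7}$$

Indeed, the choice of $\varphi$ gives this for large $|\xi|$, and the term in $A_0$ gives it on the remaining bounded set.

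For the third component, let $g(t)=\sum_iy_i\chi(mt-i)$ with $\|y\|=1$. The summands have disjoint supports, so $\int|\hat g|^2\le C/m$ and $\int(1+|\xi|)^4|\hat g|^2\le Cm^3$. Hölder's inequality gives $\int(1+|\xi|)^{3+2\omega_1}|\hat g|^2\le Cm^{2+2\omega_1}$. Apply the Cauchy–Schwarz inequality to $\int g\,d\mu$ in the Fourier domain and maximize over $y$. This yields

$$\Big\|\int v^3d\mu\Big\|^2\le C\epsilon^2\int|\hat\mu|^2(1+|\xi|)^{-3-2\omega_1}d\xi.$$

Together with (A.7), this proves (A.6) for small $\epsilon$.

We now use the factorization argument of Douglas (1966). By (A.6), the map $\int|v|\,d\mu\mapsto\int v\,d\mu$ is well defined and linear. Extend it by continuity, and by zero on the orthogonal complement, to an operator $M$ with $\|M\|\le\rho_1$. Every such $\mu$ annihilates $v-M|v|$, so this difference is affine in $t$. Thus (A.5) holds on $[0,1]$, with $\|f_0\|+\|f_1\|\le C_0$ for some $C_0\ge1$ that does not depend on $m$.

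*Step 2: a finite system.* View $\mathcal H$ as a single $L^2$ space. Let $P$ project onto the span of the indicators of finitely many disjoint sets of finite measure, including the $m$ atoms of the third component. Its range can be identified with some $\mathbb R^{D_0}$, preserving both the norm and the absolute value. Since $v([0,1])$ is compact, we can choose $P$ with $\sup_t\|v-Pv\|\le(1-\rho_1)A/4$.

For $t\in\mathbb R$, let $\bar v(t)$ solve $\bar v=PM|\bar v|+Pf_0+tPf_1$. On $[0,1]$, we have $\|\bar v-Pv\|\le\rho_1\|\bar v-v\|$, and hence $\|\bar v-v\|\le A/4$.

Let $\mathbf e$ be the unit vector equal to $m^{-1/2}$ on the $m$ atoms and zero elsewhere. At most one of the numbers $\chi(mt-i)$ is nonzero, so $\mathbf e'|v(t)|=A\sum_i\chi(mt-i)$. The continuous function

$$T(t)=(2/A)\,\mathbf e'|\bar v(t)|-1/2$$

therefore satisfies $T(i/m)\le0$ and $T((i+\frac12)/m)\ge1$ for $0\le i<m$.

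*Step 3: composition.* We multiply the oscillations by composition, as Telgarsky (2016) does for neural networks. On each of $m$ disjoint intervals, $T$ passes through any given increasing list of points of $[0,1]$ in order. By induction, the $K$-fold iterate $T^K$ alternates between the values $0$ and $1$ at least $m^K$ times on $[0,1]$.

Put $\varsigma=(\rho-\rho_1)A/(2C_0)\le1/2$. Define

$$v_{(j)}=\varsigma^j\bar v(T^j(t))\quad(0\le j<K),\qquad v_{(K)}=\varsigma^K\big(T^K(t)-\tfrac12\big).$$

Then $v_{(0)}=\bar v$, and

$$\begin{aligned}v_{(j)}&=PM|v_{(j)}|+(2\varsigma/A)Pf_1\mathbf e'|v_{(j-1)}|+\varsigma^jP(f_0-f_1/2)\qquad(1\le j<K),\\ v_{(K)}&=(2\varsigma/A)\,\mathbf e'|v_{(K-1)}|-\varsigma^K.\end{aligned}$$

The stacked vector solves a system (A.5) of dimension $KD_0+1$. The diagonal blocks of its matrix have norm at most $\rho_1$, and the subdiagonal blocks have norm at most $\rho-\rho_1$. So the matrix has norm at most $\rho$. The affine terms are bounded uniformly in $K$.

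Fix $m$ so large that $\varsigma\ge m^{-1-\omega}$, and take $K=\lceil\log_mL\rceil$. The last coordinate then alternates at least $L$ times, with absolute value $\varsigma^K/2\ge(mL)^{-1-\omega}/2$. Multiplying the solution and the affine terms by a fixed small constant gives the required bound on $f_0$ and $f_1$. **Q.E.D.**

Absolute value equations are known to be equivalent to complementarity problems (Mangasarian and Meyer, 2006). The next lemma gives a symmetric form with the condition number that we need. It also makes the weights agree with the adaptive rule. We write $v^\pm=\max(\pm v,0)$.

**Lemma A.2.** *Fix $\gamma\ge0$, $0<\rho<1$ and $0<\epsilon<(1-\rho)^2$. There is $c_1>0$ with the following property. Let $v(t)\in\mathbb R^D$ solve (A.5) with $\|M\|\le\rho$ and $\|f_0\|+\|f_1\|\le1-\rho$, and let $R\ge1$ be an integer with $2RD\le c_1d$. Then there exist*

- *a symmetric matrix $G$ with eigenvalues in $[(1-\rho)^2-\epsilon,(1+\rho)^2+\epsilon]$,*
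- *a vector $x\in\{0,\frac14,1,4\}^d$, and*
- *a set $\mathcal J$ of $R$ coordinates with $x_j=1$,*

*such that the following holds for every $t\in[0,1]$. Let $\theta^*$ solve (3) with $c=Gx$, $w_j=|x_j|^{-\gamma}$ and $\lambda=1+t$, and let $r^*$ be its residual. Then $|\theta_j^*+r_j^*|\le5$ for all $j$, $\theta_j^*=r_j^*=0$ if $x_j=0$, and*

$$\theta_j^*=v_D(t)^+,\qquad r_j^*=\lambda-(1-\rho^2)v_D(t)^-\ge0\qquad(j\in\mathcal J). \tag{A.8}$$

**Proof of Lemma A.2** Note that $\|v(t)\|\le1$ on $[0,1]$. Stack $R$ copies of the system, keeping the notation $v,M,f_0,f_1$. Put $k=2RD$. For $y=(y_1',y_2')'\in\mathbb R^k$, define $H$, $h_0$ and $h_1$ by

$$\tfrac12\|y_1-y_2-M(y_1+y_2)-f_0-tf_1\|^2+(1-\rho^2)y_1'y_2=\tfrac12y'Hy-(h_0+th_1)'y+\text{const}.$$

Then $\|h_0\|+\|h_1\|\le C\sqrt k$. At $y^*=(v^+,v^-)$ the squared norm vanishes, so

$$Hy^*-h_0-th_1=(1-\rho^2)(v^-,v^+). \tag{A.9}$$

To bound the eigenvalues of $H$, put $y_\pm=y_1\pm y_2$. Then

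$$y'Hy=\|y_--My_+\|^2+\tfrac12(1-\rho^2)(\|y_+\|^2-\|y_-\|^2).$$

From $2|y_-'My_+|\le\rho\|y_-\|^2+\rho^{-1}\|My_+\|^2$, we get

$$(1-\rho)(\|y_-\|^2-\rho\|y_+\|^2)\le\|y_--My_+\|^2\le(1+\rho)(\|y_-\|^2+\rho\|y_+\|^2).$$

Since $\|y_+\|^2+\|y_-\|^2=2\|y\|^2$, the eigenvalues of $H$ lie in $[(1-\rho)^2,(1+\rho)^2]$.

Let $m=\lfloor d/4\rfloor$ and use four blocks of sizes $k$, $m$, $m$ and $d-k-2m$. Define

$$U_1=4^\gamma(\iota_k+h_1)\iota_m'/m,\qquad U_2=4(h_0-h_1-H\iota_k)\iota_m'/m,$$

$$G=\begin{bmatrix}H+U_1U_1'&U_1&U_2&0\\U_1'&I&0&0\\U_2'&0&I&0\\0&0&0&I\end{bmatrix},\qquad x=\begin{bmatrix}\iota\\4\iota\\\iota/4\\0\end{bmatrix}.$$

We have $\|U_i\|\le C\sqrt{k/d}$, and the entries of $U_i'(\iota-y^*)$ are at most $Ck/d$ in absolute value. For small $c_1$, the matrix $G$ therefore has the stated eigenvalues, and those entries are at most $1/4$.

Consider the candidate

$$\theta^*=\big(y^*,\ (4-4^{-\gamma}\lambda)\iota+U_1'(\iota-y^*),\ 0,\ 0\big).$$

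Direct multiplication and (A.9) give

$$r^*=G(x-\theta^*)=\big(\lambda\iota-(1-\rho^2)(v^-,v^+),\ \ 4^{-\gamma}\lambda\iota,\ \ \iota/4+U_2'(\iota-y^*),\ \ 0\big).$$

In the first block, the residuals lie in $[0,\lambda]$ and equal $\lambda$ wherever $y_j^*>0$. In the second, the coefficients are positive and the residuals equal $\lambda w_j$. In the third, the residuals lie in $[0,1/2]$, below $4^\gamma\lambda$. The optimality conditions thus hold, and so do the stated bounds. Let $\mathcal J$ consist of the coordinates of $y_1$ that correspond to the last coordinate of each copy. **Q.E.D.**

**Proof of Theorem 2** We may assume $a>1/3$. Choose $a<a_1<a_2<a(\kappa)$ and put $\omega=1/(2a_2)-1$. By (6), $\omega_\kappa<\omega<1/2$, so there is $\rho<\rho_\kappa$ with $\rho K_\omega>1$. Since $(1+\rho)^2/(1-\rho)^2<\kappa$, we can fix $g>0$ and a small $\epsilon>0$ such that

$$g\,[(1-\rho)^2-\epsilon,\ (1+\rho)^2+\epsilon]\subset(b+\ell,B+\ell).$$

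Apply Lemma A.1 with $L=\lceil\min\{(n/d)^{a_1},e^{2c_0d}\}\rceil$. If $c_0$ is small, then $2D\le c_1d$ for all large $n$. Apply Lemma A.2 with

$$R=\lfloor c_1d/(2D)\rfloor\ge\max\{1,\ d/(C\log n)\}.$$

Reorder the coordinates so that $x_1=4$ and the zero coordinates come next.

*Step 1: the model.* Let $\eta=c_2d^{-1/2}$ for a small constant $c_2>0$, and set

$$V=(gG-\ell I)^{-1},\qquad\theta_0=(\beta_0,\tau_0')'=\eta(I+\ell V)x,\qquad\Omega=V-F\tau_0\tau_0'F'.$$

The eigenvalues of $V^{-1}$ lie in a fixed compact subset of $(b,B)$. For small $c_2$, the matrix $\Omega-V/2$ is positive definite and $\tau_0'F'\Omega^{-1}F\tau_0\le1/2$. Generate $Z_i\sim\mathcal N(0,\Omega)$ and

$$X_i=(\Omega^{-1}Z_i)_1+\varepsilon_{1i},\qquad u_i=\tau_0'F'\Omega^{-1}Z_i+\varepsilon_{1i}+\varepsilon_{2i},\qquad Y_i=X_i\beta_0+u_i.$$

The two shocks are centered normal and independent of each other and of $Z_i$. Their common variance is chosen so that $Eu_i^2=1$. Then

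$$E[Z_iu_i]=F\tau_0,\qquad EX_{zF}/n=I_d,\qquad EY_z/n=\theta_0,\qquad\operatorname{Var}(Z_iu_i)=\Omega+F\tau_0\tau_0'F'=V.$$

*Step 2: sampling error.* Put $\delta_n=\sqrt{d/n}\log n$. By Chebyshev's inequality, $\|X_{zF}/n-I\|$ and $\|Y_z/n-\theta_0\|$ are $O_p(\sqrt{d/n})$. Hence so is $\|\check\theta-\theta_0\|$, which is the only property of $\check\theta$ that we use.

Tropp (2016, Theorem I) shows that independent centered symmetric $d\times d$ matrices $S_i$ satisfy

$$E\Big\|\sum_iS_i\Big\|\le C\sqrt{\log(2d)}\,\Big\|\sum_iES_i^2\Big\|^{1/2}+C\log(2d)\Big(E\max_i\|S_i\|^2\Big)^{1/2}.$$

Let $\xi_i$ be either $e_i=Z_iu_i-F\tau_0$ or $Z_iX_i$. Gaussian moment bounds give $\|E\xi_i\xi_i'\|\le C$, $\|E[\|\xi_i\|^2\xi_i\xi_i']\|\le Cd$ and $E\max_i\|\xi_i\|^4\le Cd^2\log^4n$. Therefore

$$\Big\|n^{-1}\sum_i\xi_i\xi_i'-E\xi_1\xi_1'\Big\|=O_p(\delta_n).$$

Since $\hat e_i-e_i=-Z_iX_i(\check\beta-\beta_0)-F(\check\tau-\tau_0)$, the matrix with rows $n^{-1/2}(\hat e_i-e_i)'$ has norm $O_p(\delta_n)$. It follows that $\|\hat W-V^{-1}\|=O_p(\delta_n)$.

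The elastic net estimate $\tilde\theta$ has a residual of norm at most $\sqrt d\,\lambda_1/(2n^2)=O(\sqrt{d/n})$. Using $V^{-1}\theta_0=g\eta Gx$, we obtain

$$\|\hat G-gG\|+\|\hat c-g\eta Gx\|+\|\tilde\theta-\eta x\|=O_p(\delta_n). \tag{A.10}$$

The same argument applies to the hold-out weights. These bounds give Assumption 1. For the hold-out weights, Assumption 2 holds with $\varepsilon_i=\varepsilon_{2i}$. Its part (iii) follows from the same matrix inequality, applied to $Z_i$ for $i\in\mathcal I$.

*Step 3: stability of the path.* Put $G^\dagger=\hat G/g$, $c^\dagger=\hat c/(g\eta)$, $\tilde x=\tilde\theta/\eta$ and $w_j^\dagger=|\tilde x_j|^{-\gamma}$. Let $\theta^\dagger(\lambda)$ solve (3) with these inputs, and let $r^\dagger(\lambda)$ be its residual. The sample solution at tuning parameter $\lambda_0\lambda$, where $\lambda_0=g\eta^{1+\gamma}$, is $\eta\theta^\dagger(\lambda)$. By (A.10),

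$$\mathcal E=\sqrt d\,\|G^\dagger-G\|+\|c^\dagger-Gx\|+\|\tilde x-x\|=O_p(\sqrt d\,\delta_n).$$

For $\lambda\in[1,2]$, put $z^*=\theta^*+r^*$, $\theta_j^\circ=S(z_j^*;\lambda w_j^\dagger)$ and $r^\circ=z^*-\theta^\circ$. We claim that $|\theta_j^\circ-\theta_j^*|\le C|\tilde x_j-x_j|$. If $x_j=0$, both coefficients vanish. If $x_j\ne0$ and $|\tilde x_j-x_j|\le1/8$, the claim follows from (4) and the Lipschitz continuity of $y^{-\gamma}$ on $[1/8,5]$. Otherwise it follows from $|z_j^*|\le5$.

By (4), $\theta^\circ$ solves the problem with Hessian $G^\dagger$, weights $w^\dagger$ and linear term $G^\dagger\theta^\circ+r^\circ$. This linear term is within $C\mathcal E$ of $c^\dagger$, because $Gx=G\theta^*+r^*$ and $\|\theta^\circ\|\le5\sqrt d$. Hence (5) gives, w.p.a.1,

$$\sup_{1\le\lambda\le2}\{\|\theta^\dagger-\theta^*\|+\|r^\dagger-r^*\|\}\le C\mathcal E. \tag{A.11}$$

*Step 4: counting.* Let $\Delta=L^{-1-\omega}/C$ be the lower bound in Lemma A.1. Call $j\in\mathcal J$ *accurate* at $\lambda=1+t_i$ if

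$$|\theta_j^\dagger-\theta_j^*|+|r_j^\dagger-r_j^*|+|\tilde x_j-1|\le c_3\Delta,$$

where $c_3>0$ is a small constant. By (A.8), an accurate coordinate has $\theta_j^\dagger>0$ if $v_D(t_i)>0$. If $v_D(t_i)<0$, it has $|r_j^\dagger|<\lambda w_j^\dagger$, so $\theta_j^\dagger$ vanishes in a neighborhood of $\lambda$. A coordinate that is accurate at two consecutive points thus makes a step between them.

By (A.11), the number of inaccurate coordinates is, uniformly in $i$, at most

$$C\mathcal E^2/\Delta^2=O_p\big(d\log^2n\,(n/d)^{a_1/a_2-1}\big)=o_p(R).$$

So w.p.a.1 each of the $L$ intervals between consecutive points contains at least $R/2$ steps. Finally, $RL/2\ge\min\{d(n/d)^a,e^{c_0d}\}$ and $\lambda_0\ge n^{-2-\gamma}$ for all large $n$. **Q.E.D.**

**Proof of Corollary 1** Here $\ell=0$ and $\theta_0=\eta x$. Assumption 1 of CHL requires convergence in the Frobenius norm. It follows from Step 2 above because $\sqrt d\,\delta_n\to0$. Their Assumption 3 holds because $\max_i\|e_i\|^2/n=O_p(d\log^2n/n)$.

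In their Assumption 2, take both growth exponents equal to $\nu$. Take their auxiliary constant, which we call $\kappa_0$, in $(3+\nu,4-2\nu)$. Their parts (i)–(iii) then hold. With $\lambda_1^*=n$, their part (iv) reduces to $n^{3\nu-1}\to0$ and $n^{4-2\nu-\kappa_0}\to\infty$, which also hold. The steps of Theorem 2 occur at $\lambda_1^*\asymp n^2d^{-3/2}$, which eventually exceeds $n$.

It remains to check the alternative choice of $\check\theta$. With identity weight, the elastic net estimate has error $O_p(\sqrt{d/n})=o_p(\eta)$. So the adaptive weights on the support of $\theta_0$ are uniformly $O_p(d)$. Let $\hat G$ and $\hat c$ now refer to the identity weight. Then $\theta_0$ solves the adaptive problem with linear term $\hat G\theta_0+r$, for some $r$ with $\|r\|=O_p(d^{3/2}/n)$. This term is within $O_p(\sqrt{d/n})$ of $\hat c$. By (5), the adaptive estimate has error $O_p(\sqrt{d/n})$, and the CHL scale factor $1+\lambda_2/n^2$ does not change this rate. **Q.E.D.**
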